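# The Complexity of HyperLTL Satisfiability by Countable Systems with Uncountably Many Traces Is Independent of ZFC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regaud and Zimmermann proved that satisfiability for generalized HyperLTL with stuttering and contexts is $\Sigma^1_1$-complete, whereas finite-state satisfiability is equivalent to truth in second-order arithmetic. They attribute the gap to finite systems having uncountably many traces. We study how far the two bounds extend, and show that the first holds for uncountable models and the second for $G_\delta$ models.

Between these cases lies the question whether a sentence is satisfied by a countable-state system with uncountably many traces. We prove that this problem is equivalent to truth in second-order arithmetic if $V=L$. However, it is $\Sigma^1_1$-complete after adding enough Cohen reals, and also under projective determinacy. Thus ZFC, if consistent, does not determine its complexity, even for plain HyperLTL. For the quantifier prefix $\exists^*\forall^*\exists^*$ the problem is provably $\Sigma^1_1$-complete, while for $\forall^*\exists^*\forall^*$ its membership in $\Sigma^1_1$ is already independent.

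## 1. Introduction

Hyperlogics specify properties that relate several executions of a system, such as information-flow policies. HyperLTL [CFK+14] extends LTL by trace quantifiers and reads the quantified traces in lockstep. Stuttering and contexts [BPS21] let time pass differently on different traces. Generalized HyperLTL with stuttering and contexts, $\mathrm{GHyLTL_{S+C}}$ [BBST24], combines both mechanisms with past operators and nested quantifiers.

The complexity of satisfiability depends on which sets of traces are admitted as models. Every satisfiable HyperLTL sentence has a countable model [FZ17], and satisfiability is $\Sigma^1_1$-complete [FKTZ25]. Regaud and Zimmermann [RZ26] extended both results to $\mathrm{GHyLTL_{S+C}}$. They also proved that its finite-state satisfiability problem is equivalent to truth in second-order arithmetic (T2A). For HyperLTL, the same complexity arises over topologically closed models [Mit26].

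Regaud and Zimmermann explain the gap by cardinality: countable models suffice for satisfiability, but a finite system can be forced to have uncountably many traces. This suggests two ways to strengthen their results. Does the $\Sigma^1_1$ upper bound survive if we demand uncountably many traces? And does the T2A lower bound survive if we keep this demand but allow countably many states, as in programs with integer variables?

### Our Contributions

First, we show that uncountability alone does not increase the complexity. Having an uncountable model is $\Sigma^1_1$-complete. On the other hand, the T2A lower bound holds for $G_\delta$ models.

Then, we consider countable systems with uncountably many traces. Our main result is that, if ZFC is consistent, *neither* bound can be extended to this problem in ZFC, because each of them is the exact complexity in some model of ZFC. The same holds for uncountable $F_\sigma$ models. For models containing a perfect set, the two outcomes are $\Sigma^1_1$-completeness and $\Sigma^2_1$-completeness. Note that every undecidable problem has instances that ZFC does not settle. Here, it is the complexity class that is independent.

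Finally, we locate the quantifier alternation at which this begins. For countable systems with uncountably many traces, ZFC proves $\Sigma^1_1$-completeness for prenex $\exists^*\forall^*\exists^*$ sentences. For $\forall^*\exists^*\forall^*$ sentences, the problem is $\Pi^1_3$-hard if $V=L$.

Table 1 summarizes the results. Our upper bounds hold for $\mathrm{GHyLTL_{S+C}}$ and our lower bounds hold for HyperLTL.

**Table 1.** Satisfiability for $\mathrm{GHyLTL_{S+C}}$. Rows with two equal entries are theorems of ZFC.

| Models | If $V=L$ | After adding $(\beth_{\omega_1})^+$ Cohen reals | Reference |
|---|---|---|---|
| arbitrary | $\Sigma^1_1$-compl. | $\Sigma^1_1$-compl. | [RZ26] |
| uncountable | $\Sigma^1_1$-compl. | $\Sigma^1_1$-compl. | Thm. 3.2 |
| containing a perfect set | $\Sigma^2_1$-compl. | $\Sigma^1_1$-compl. | Thms. 4.5, 5.6 |
| uncountable, countable-state | T2A-equiv. | $\Sigma^1_1$-compl. | Thms. 4.5, 5.6 |
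| uncountable $F_\sigma$ | T2A-equiv. | $\Sigma^1_1$-compl. | Thms. 4.5, 5.6 |
| $G_\delta$ | T2A-equiv. | T2A-equiv. | Thm. 4.2 |
| finite-state | T2A-equiv. | T2A-equiv. | [RZ26] |

Our tools come from model theory and set theory. For infinitary logic, having a model of size $\aleph_1$ is known to be absolute, while having one of size $\aleph_2$ is not [FHK13]. Section 3 uses Keisler's method [Kei70], which underlies the first of these facts. The coding lemma in Section 4 is a variant of arguments by Groszek and Slaman [GS98] and by Veličković and Woodin [VW98], who studied the reals of inner models. Section 5 adapts Shelah's construction of models of size continuum [She99] (see also [BL19]) and Mycielski's category argument [Myc64]. We prove the versions that we need. Our contribution is the resulting complexity classification, which to our knowledge is new even for HyperLTL.

## 2. Preliminaries

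We work in ZFC unless a further hypothesis is stated. Reductions are computable many-one reductions. The class $\Sigma^2_1$ consists of the sets defined by existential quantification over subsets of $\mathcal P(\mathbb N)$, followed by a formula of second-order arithmetic. We refer to [Kec95] for descriptive set theory and to [Jec03] for constructibility and forcing.

### 2.1. Generalized HyperLTL with Stuttering and Contexts

A trace over a finite set $\mathrm{AP}$ of propositions is a word $\sigma\in(2^{\mathrm{AP}})^\omega$. Let $\Gamma$ be a finite set of formulas of LTL with past. The $\Gamma$-changepoints of $\sigma$ are position $0$ and the positions at which a formula of $\Gamma$ changes its truth value. If there are finitely many of these, all later positions count as changepoints too.

The formulas of $\mathrm{GHyLTL_{S+C}}$ are
$$\varphi::=p_x\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle C\rangle\varphi\mid\mathbf X_\Gamma\varphi\mid\varphi\,\mathbf U_\Gamma\,\varphi\mid\mathbf Y_\Gamma\varphi\mid\varphi\,\mathbf S_\Gamma\,\varphi\mid\exists x.\varphi\mid\forall x.\varphi .$$
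They are evaluated over a set $\mathcal L$ of traces. A quantifier binds $x$ to a trace in $\mathcal L$ with a pointer at position $0$, and $p_x$ tests $p$ at that pointer. The operator $\langle C\rangle$ makes the set $C$ of variables the current context, which initially contains all variables.

The temporal operators are next, until, yesterday and since. One step moves the pointer of each bound variable in the context to the next (respectively, previous) $\Gamma$-changepoint. HyperLTL is the prenex fragment without contexts and past operators in which every $\Gamma$ is empty.

A *model* of a sentence $\varphi$ is a nonempty set of traces that satisfies $\varphi$, over the propositions occurring in $\varphi$. The numbers of propositions and variables are not bounded in advance.

We also view $\mathcal L$ as a two-sorted first-order structure. The number sort is $\mathbb N$, with $=$, $<$ and the graphs of $+$ and $\cdot$. The trace sort is $\mathcal L$, with atoms $p\in x(a)$ for a trace variable $x$ and a number variable $a$. Equality of traces is not an atom.

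**Lemma 2.1.** *From a sentence $\varphi$ one can compute a prenex two-sorted sentence $\varphi^*$ with the same models. If $\varphi$ is prenex, then $\varphi^*$ begins with the prefix of $\varphi$, and its remaining quantifiers range over numbers.*

*Proof.* Represent each pointer by a number variable. LTL with past translates into first-order logic, so "$a$ is a $\Gamma$-changepoint of $x$" is expressible with number quantifiers. By coding finite sequences as numbers, so is "$b$ is the $i$-th $\Gamma$-changepoint of $x$ after (or before) $a$". The context of each occurrence of a subformula is determined by the syntax. Hence each temporal operator translates using number quantifiers only. Finally, take a prenex form. ∎

### 2.2. Classes of Models

A *countable transition system* is a countable directed graph without dead ends, with a nonempty set of initial vertices and a labeling of the vertices by subsets of $\mathrm{AP}$. Its traces are the label sequences of the infinite paths from initial vertices.

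The trace sets of such systems are exactly the nonempty analytic sets. Indeed, the paths form a closed subset of a Polish space, and the labeling is continuous. Conversely, a nonempty analytic set is the projection of the branches of a pruned tree on $2^{\mathrm{AP}}\times\mathbb N$, and this tree without its root is a countable system.

A set is *perfect* if it is nonempty, closed and has no isolated points. Every uncountable analytic set contains a perfect set. We study four sets of sentences:

- $\mathrm{Sat_{unc}}$: those with an uncountable model.
- $\mathrm{Sat_{perf}}$: those with a model containing a perfect set.
- $\mathrm{Sat_{sys}}$: those satisfied by a countable transition system with uncountably many traces.
- $\mathrm{Sat}_{F_\sigma}$: those with an uncountable model that is a countable union of closed sets.

Thus $\mathrm{Sat}_{F_\sigma}\subseteq\mathrm{Sat_{sys}}\subseteq\mathrm{Sat_{perf}}\subseteq\mathrm{Sat_{unc}}$.

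**Lemma 2.2.** *All four problems are $\Sigma^1_1$-hard, even for $\forall^*\exists^*$ HyperLTL sentences. The problems $\mathrm{Sat}_{F_\sigma}$ and $\mathrm{Sat_{sys}}$ reduce to T2A, and $\mathrm{Sat_{perf}}$ is in $\Sigma^2_1$.*

*Proof.* HyperLTL satisfiability is $\Sigma^1_1$-hard [FKTZ25], and every sentence can effectively be turned into an equisatisfiable $\forall^*\exists^*$ sentence [MZ20]. Given such a sentence $\varphi$, add the conjunct $q_x\vee\neg q_x$ to its matrix, where $q$ is fresh. If $\varphi$ is satisfiable, it has a countable model [FZ17]. Adding $q$ to its traces in all possible ways gives an uncountable $F_\sigma$ model of the new sentence. Conversely, erasing $q$ from a model of the new sentence gives a model of $\varphi$.

A countable system or an $F_\sigma$ set is coded by one subset of $\mathbb N$. Membership in the coded set of traces, its uncountability, and the truth of $\varphi^*$ in it are expressible in second-order arithmetic. For $\mathrm{Sat_{perf}}$, quantify over the model by a third-order variable and over a code of the perfect set by a second-order variable. ∎

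## 3. Satisfiability by Uncountable Models

In this section, we extend the $\Sigma^1_1$ upper bound to uncountable models. Following Keisler, we replace an uncountable model by a countable one that can always be enlarged.

Expand the two-sorted vocabulary by equality of traces, a constant for each natural number, and a binary relation $\prec$ on traces. An *$\omega$-model* is an abstract structure for this vocabulary whose number sort is standard. Write $\exists^{\mathrm{cf}}x\,\theta$ for $\forall y\,\exists x\,(y\prec x\wedge\theta)$. The theory $T_\varphi$ consists of

- the sentence $\varphi^*$,
- extensionality, i.e., traces that agree at all positions are equal,
- the statement that $\prec$ is a linear order without a maximum, and
- for every formula $\theta$, the universal closure of $\exists^{\mathrm{cf}}x\,\exists a\,\theta\rightarrow\exists a\,\exists^{\mathrm{cf}}x\,\theta$, where $a$ is a number variable.

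**Lemma 3.1.** *A sentence $\varphi$ has an uncountable model if and only if $T_\varphi$ has a countable $\omega$-model.*

*Proof.* An uncountable model has an elementary substructure of size $\aleph_1$. Order its traces in type $\omega_1$. The last scheme holds because a countable union of bounded subsets of $\omega_1$ is bounded. A countable elementary substructure of the result is as required.

Conversely, let $\mathfrak A$ be a countable $\omega$-model of $T_\varphi$. Let $T$ consist of its elementary diagram and the sentences $m\prec c$, where $m$ ranges over its traces and $c$ is a new constant. By compactness, a sentence $\theta(c)$ with parameters is consistent with $T$ exactly when $\mathfrak A\models\exists^{\mathrm{cf}}x\,\theta(x)$. By the scheme, if $\exists a\,\theta(a,c)$ is consistent with $T$, then so is $\theta(n,c)$ for some $n\in\mathbb N$.

The omitting types theorem now gives a countable model of $T$ that omits $\{a\ne n: n\in\mathbb N\}$. This is an $\omega$-model and a proper elementary extension of $\mathfrak A$. Repeating the step $\omega_1$ times, with unions at limits, gives an uncountable $\omega$-model. By extensionality, it is isomorphic to the structure of an uncountable set of traces. ∎

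Having a countable $\omega$-model is a $\Sigma^1_1$ property: guess the structure and its satisfaction relation. Together with Lemma 2.2, this gives our first result.

**Theorem 3.2.** *$\mathrm{Sat_{unc}}$ is $\Sigma^1_1$-complete.*

## 4. Lower Bounds

In this section, we construct HyperLTL sentences whose sufficiently rich models must encode every subset of $\mathbb N$.

### 4.1. Encoding Arithmetic

We consider sentences of second-order arithmetic that may contain extra predicate symbols, whose arguments are numbers or sets. A *structure with domain $M$*, where $\emptyset\ne M\subseteq\mathcal P(\mathbb N)$, has the standard numbers, lets set variables range over $M$, and interprets the extra predicates. A formula is *arithmetical* if it has no set quantifiers and no extra predicates. The following encoding is in the style of [FKTZ25, RZ26], but we need to keep track of topology and quantifier prefixes.

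**Lemma 4.1.** *From such a sentence $\theta$ one can compute a HyperLTL sentence $\mathit{hyp}(\theta)$ with the following properties.*

1. *Every model $\mathcal L$ of $\mathit{hyp}(\theta)$ yields a structure satisfying $\theta$. Its domain is $G_\delta$ if $\mathcal L$ is, and contains a perfect set if $\mathcal L$ does.*
2. *If $\theta$ holds in a structure with domain $\mathcal P(\mathbb N)$, then $\mathit{hyp}(\theta)$ has a model containing a perfect set. If $\theta$ has no extra predicates, this model is both $F_\sigma$ and $G_\delta$.*

*If $\theta=\forall\bar X\,\exists\bar Y\,\forall\bar Z\,\xi$ with $\xi$ arithmetical, one can also compute a $\forall^*\exists^*\forall^*$ HyperLTL sentence that has property 1 and has an uncountable Borel model whenever $\theta$ is true.*

*Proof.* Treat $+$ and $\cdot$ as ternary predicates and add their recursion equations to $\theta$. These equations are first-order over $(\mathbb N,<)$ and determine both predicates. We may then assume that all atoms have the form $a=b$, $a<b$, $a\in X$ or $P(\bar v)$, with variables as arguments.

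The *types* are $\mathit{num}$, $\mathit{set}$ and the predicate symbols. Our propositions are the types and $d^1,\dots,d^k$, where $k$ is the maximal arity. Let $[\tau;A_1,\dots,A_j]$ be the trace on which $\tau$ holds exactly at position $0$, each $d^i$ with $i\le j$ holds exactly on $A_i$, and nothing else holds. A number $n$ stands for $\{n\}$. We encode a structure with domain $M$ by
$$\{[\mathit{num};n]:n\in\mathbb N\}\ \cup\ \{[\mathit{set};X]:X\in M\}\ \cup\ \bigcup_P\{[P;\bar a]:\bar a\in P\}.$$
These sets are exactly the models of the following $\forall^*\exists^*$ sentences:

- Every trace has the shape prescribed by some type, with singletons in its number arguments. This is an LTL condition on single traces.
- $\exists x.\ \mathit{set}_x$ and $\exists x.\ \mathit{num}_x\wedge d^1_x$.
- $\forall x.\exists y.\ \mathit{num}_x\rightarrow(\mathit{num}_y\wedge\mathbf F(d^1_x\wedge\mathbf X d^1_y))$.
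- $\forall x.\exists y.\ P_x\rightarrow(\mathit{set}_y\wedge\mathbf G(d^i_x\leftrightarrow d^1_y))$, for each set argument $i$ of each predicate $P$.

To translate $\theta$, relativize its quantifiers to the types $\mathit{num}$ and $\mathit{set}$. Replace $a=b$ by $\mathbf F(d^1_a\wedge d^1_b)$, $a\in X$ by $\mathbf F(d^1_a\wedge d^1_X)$, and $a<b$ by $\mathbf F(d^1_a\wedge\mathbf{XF}d^1_b)$. Replace $P(v_1,\dots,v_j)$ by
$$\exists z.\ P_z\wedge\bigwedge_{i\le j}\mathbf G(d^i_z\leftrightarrow d^1_{v_i}).$$
No quantifier occurs under a temporal operator. So the conjunction of this translation with the sentences above has a prenex form $\mathit{hyp}(\theta)$. Its models are exactly the encodings of the structures satisfying $\theta$.

For property 1, note that $M$ is the preimage of $\mathcal L$ under the continuous map $X\mapsto[\mathit{set};X]$. This proves the $G_\delta$ claim. A perfect subset of $\mathcal L$ has an uncountable compact part of a single type. Its projection to some set argument is an uncountable compact subset of $M$, which contains a perfect set.

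For property 2, the traces of type $\mathit{set}$ form a perfect set. If the only predicates are $+$ and $\cdot$, the other traces form a countable discrete subspace. Such a subspace is $F_\sigma$, and it is $G_\delta$ because it is open in its closure.

For the last claim, include the recursion equations in $\xi$. Introduce a predicate $P_\eta$ for each subformula $\eta$ of $\neg\xi$, with an axiom defining it from an atom or from the predicates of the immediate subformulas. An example is $\forall\bar v\,(P_{\exists a\eta}(\bar v)\leftrightarrow\exists a\,P_\eta(\bar v,a))$. These axioms have prefix $\forall^*\exists^*$. A Boolean combination of translated atoms has a prenex form $\exists^*\forall^*$, so the axioms translate into $\forall^*\exists^*\forall^*$ sentences.

The same holds for $\forall\bar X\,\exists\bar Y\,\forall\bar Z\,\neg P_{\neg\xi}(\bar X,\bar Y,\bar Z)$, which replaces $\theta$, and hence for the whole conjunction. In the intended structure all predicates are arithmetically definable, so its encoding is Borel. ∎

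A first application extends the lower bound for closed models [Mit26].

**Theorem 4.2.** *Satisfiability by $G_\delta$ sets and satisfiability by uncountable $G_\delta$ sets are equivalent to T2A, both for HyperLTL and for $\mathrm{GHyLTL_{S+C}}$.*

*Proof.* The upper bounds follow as in Lemma 2.2. Let $\gamma$ state that the domain contains all singletons and is closed under symmetric difference. A $G_\delta$ domain $M$ satisfying $\gamma$ is dense, hence comeager. For every $Z\subseteq\mathbb N$, the comeager sets $M$ and $\{X\triangle Z:X\in M\}$ intersect, so $Z\in M$. By Lemma 4.1, $\theta\mapsto\mathit{hyp}(\gamma\wedge\theta)$ reduces T2A to both problems. ∎

### 4.2. From a Perfect Set to All Sets

The preceding argument fails for $F_\sigma$ models, which may be meager. An uncountable one still contains a perfect set, but it need not contain a code for that set. The next lemma shows that it is enough to have a list that includes a dense subset of it.

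Fix a computable pairing function. For $Y\subseteq\mathbb N$, let $Y_n=\{m:\mathit{pair}(n,m)\in Y\}$ and $\mathrm{rows}(Y)=\{Y_n:n\in\mathbb N\}$.

**Lemma 4.3** (after [GS98, VW98]). *There is an arithmetical formula $\delta$ with the following property. Let $P\subseteq\mathcal P(\mathbb N)$ be perfect and let $P\cap\mathrm{rows}(Y)$ be dense in $P$. Then for every $Z\subseteq\mathbb N$ there are $X_0,X_1,X_2\in P$ with $Z=\{n:\delta(n,Y,X_0,X_1,X_2)\}$.*

*Proof.* Let $\iota(X,\ell)$ be the least $n$ such that $Y_n$ and $X$ agree below $\ell$, or $\infty$ if there is none. Put
$$D(X)=\{\ell:\iota(X,\ell)\ne\iota(X,\ell+1)\}.$$
Then $D(X)\cap[0,m)$ depends only on $X\cap[0,m)$. Let $A=P\cap\mathrm{rows}(Y)$. For $X\in A$, the sequence $\iota(X,\cdot)$ is nondecreasing and eventually equals the least $n$ with $Y_n=X$. So $D(X)$ is finite.

Suppose $X\in A$ and $D(X)\subseteq[0,m)$. As $P$ is perfect and $A$ is dense in it, some $X'\in A\setminus\{X\}$ agrees with $X$ below $m$. The value $\iota(X',m)=\iota(X,m)$ is an index of $X$, whereas the final value of $\iota(X',\cdot)$ is an index of $X'$. Hence $D(X')$ has an element $\ge m$.

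Given $Z$, let $j_0=0$. Modulo $3$, let $j_{n+1}=j_n+1$ if $n\in Z$, and $j_{n+1}=j_n+2$ otherwise. We maintain three members of $A$, indexed by $0,1,2$, whose $D$-sets lie in $[0,m_n)$ at the start of stage $n$. Initially the three are equal. At stage $n$, replace the member with index $j_n$ by an $X'$ as above for $m=m_n$. Then choose $m_{n+1}$ with $D(X')\subseteq[0,m_{n+1})$, so that $m_{n+1}>m_n$.

From stage $n$ on, nothing changes below $m_n$. So the three sequences converge to sets $X_0,X_1,X_2\in P$. Below $m_0$, the sets $D(X_j)$ coincide. The interval $[m_n,m_{n+1})$ meets $D(X_{j_n})$ and neither of the other two.

Now list, in increasing order, the numbers that belong to exactly one $D(X_j)$. Write down the corresponding indices $j$ and merge consecutive repetitions. The result is $j_0j_1j_2\cdots$. Let $\delta$ say that entry $n+1$ of this sequence equals entry $n$ plus one, modulo $3$. This is an arithmetical condition on $n,Y,X_0,X_1,X_2$. ∎

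It remains to force such a list into the model without knowing the perfect set. Let $K$ be a unary predicate on sets, and let $\chi(K)$ be the conjunction of

- $(\chi_1)$ $\ \forall X\,\exists Y\,(K(Y)\wedge X\in\mathrm{rows}(Y))$,
- $(\chi_2)$ $\ \forall Y\,\forall Y'\,\big(K(Y)\wedge K(Y')\rightarrow\mathrm{rows}(Y)\subseteq\mathrm{rows}(Y')\vee\mathrm{rows}(Y')\subseteq\mathrm{rows}(Y)\big)$,
- $(\chi_3)$ $\ \forall Y\,\forall X_0\,\forall X_1\,\forall X_2\,\exists Z\,\forall n\,(n\in Z\leftrightarrow\delta(n,Y,X_0,X_1,X_2))$.

The statements about rows are arithmetical, so their meaning does not depend on the domain.

**Lemma 4.4.** *If a structure satisfies $\chi(K)$ and its domain $M$ contains a perfect set, then $M=\mathcal P(\mathbb N)$.*

*Proof.* Let $P\subseteq M$ be perfect and let $A\subseteq P$ be countable and dense. By $(\chi_1)$, each $X\in A$ is a row of some $Y^X\in K$. As $M$ is uncountable, some $X^*\in M$ is a row of none of these countably many sets. Take $Y\in K$ with $X^*\in\mathrm{rows}(Y)$.

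For each $X\in A$ we have $\mathrm{rows}(Y)\not\subseteq\mathrm{rows}(Y^X)$, so $(\chi_2)$ gives $\mathrm{rows}(Y^X)\subseteq\mathrm{rows}(Y)$. Thus $A\subseteq\mathrm{rows}(Y)$. By Lemma 4.3 and $(\chi_3)$, every subset of $\mathbb N$ lies in $M$. ∎

So far, we have used only ZFC. Further hypotheses are needed only to make $\chi$ true over the full domain.

**Theorem 4.5.**

1. *If $V=L$, then $\mathrm{Sat}_{F_\sigma}$ and $\mathrm{Sat_{sys}}$ are equivalent to T2A, and $\mathrm{Sat_{sys}}$ is $\Pi^1_3$-hard for $\forall^*\exists^*\forall^*$ sentences.*
2. *If the continuum hypothesis holds, then $\mathrm{Sat_{perf}}$ is $\Sigma^2_1$-complete.*

*The lower bounds hold for HyperLTL.*

*Proof.* The upper bounds are in Lemma 2.2. Under either hypothesis, $\mathcal P(\mathbb N)$ has a well-order of type $\omega_1$. If $K$ consists of the sets whose rows form an initial segment of it, then $\chi(K)$ holds with domain $\mathcal P(\mathbb N)$.

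For the second claim, consider a $\Sigma^2_1$ sentence $\exists\bar{\mathcal X}\,\theta(\bar{\mathcal X})$, and regard $\bar{\mathcal X}$ and $K$ as extra predicates. If the sentence is true, then $\mathit{hyp}(\chi(K)\wedge\theta)\in\mathrm{Sat_{perf}}$ by Lemma 4.1(2). The converse follows from Lemmas 4.1(1) and 4.4.

If $V=L$, the well-order can be chosen so that "$\mathrm{rows}(Y)$ is an initial segment" is defined by a $\Sigma^1_2$ formula $K_L(Y)$ without parameters. This is due to Gödel and Addison; see [Jec03, Chapter 25]. For a sentence $\theta$ of second-order arithmetic, $\chi(K_L)\wedge\theta$ has no extra predicates. So if $\theta$ is true, then $\mathit{hyp}(\chi(K_L)\wedge\theta)\in\mathrm{Sat}_{F_\sigma}\subseteq\mathrm{Sat_{sys}}$.

Conversely, suppose that this sentence is in $\mathrm{Sat_{sys}}$. Then $\chi(K_L)\wedge\theta$ holds over a domain $M$ containing a perfect set. Apply Lemma 4.4, interpreting $K$ by whatever $K_L$ defines over $M$. We obtain $M=\mathcal P(\mathbb N)$, so $\theta$ is true.

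Finally, after substituting $K_L$, the set quantifiers of $(\chi_1)$ have the form $\forall^*\exists^*\forall^*$, and those of $(\chi_2)$ and $(\chi_3)$ have the form $\forall^*\exists^*$. If $\theta$ is $\Pi^1_3$, the prenex rules therefore turn $\chi(K_L)\wedge\theta$ into a sentence $\forall\bar X\,\exists\bar Y\,\forall\bar Z\,\xi$ that is equivalent over every domain. The same reduction, using the last part of Lemma 4.1, proves $\Pi^1_3$-hardness. ∎

## 5. Upper Bounds

In this section, we define a countable certificate for membership in $\mathrm{Sat}_{F_\sigma}$. ZFC proves that certificates are sound. We then give conditions under which they are complete.

### 5.1. Certificates

Fix $\varphi$. Introduce Skolem function symbols for the existential variables of $\varphi^*$, of both sorts, obtaining $\forall\bar u\,\psi$ with $\psi$ quantifier-free. Let $I$ be a nonempty set of *generators*, which are constants of the trace sort. Terms over $I$ are built from generators and numerals using the function symbols.

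A *valuation* $v$ over $I$ assigns a number to each number term and a trace to each trace term. It must give each numeral its usual value and make every substitution instance of $\psi$ true. A model, a choice of Skolem functions and a map from $I$ into the model induce a valuation.

Conversely, the values of the trace terms under any valuation form a model of $\varphi$. To see this, consider the evaluation game for $\varphi^*$. Name each move of the universal player by a term with that value, and answer with the value of the corresponding Skolem term. Every such play ends in a true instance of $\psi$.

An *observation* is either a number term $t$, with outcome $v(t)$, or a pair $(t,j)$ of a trace term and a position, with outcome the letter $v(t)(j)$. Its *size* is the length of $t$, with numerals written in unary, plus $j$ in the second case. Over finitely many generators, there are finitely many observations of each size.

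A *pattern of width $n\ge1$* assigns outcomes to finitely many observations over $g_1,\dots,g_n$. A valuation *realizes* the pattern if it produces these outcomes.

For $1\le i\le n$, consider two renamings of the generators. Both fix $g_k$ for $k<i$ and send $g_k$ to $g_{k+1}$ for $k>i$. The first fixes $g_i$, and the second sends it to $g_{i+1}$. They turn a pattern $s$ of width $n$ into patterns $s^{i,0}$ and $s^{i,1}$. An *$(i,m)$-splitting* of $s$ is a pattern of width $n+1$ that

- extends both $s^{i,0}$ and $s^{i,1}$,
- is defined on all observations of size at most $m$, and
- assigns different letters to $(g_i,j)$ and $(g_{i+1},j)$ for some $j$.

A *certificate* for $\varphi$ is a nonempty set $\mathcal F$ of patterns such that each $s\in\mathcal F$ is realized by some valuation and has an $(i,m)$-splitting in $\mathcal F$ for all $i$ and $m$.

Having a certificate is a $\Sigma^1_1$ property of $\varphi$. One guesses $\mathcal F$ and a valuation for each of its members, and the remaining conditions are arithmetical.

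**Lemma 5.1.** *If $\varphi$ has a certificate, then it has an uncountable $F_\sigma$ model.*

*Proof.* Take $s_0\in\mathcal F$, say of width $n$, and partition $2^\omega$ into $n$ cylinders, called cells. At stage $m$ there are $n+m$ cells, numbered lexicographically, and a pattern $s_m\in\mathcal F$ of width $n+m$. Halve a cell with a shortest defining word, say the $i$-th, and let $s_{m+1}\in\mathcal F$ be an $(i,m)$-splitting of $s_m$. Any two distinct points eventually lie in different cells.

We define a valuation over $I=2^\omega$. Let $o$ be an observation whose distinct generators lie in distinct cells at stage $m$. Obtain $o_m$ by replacing each generator by $g_k$, where $k$ is the number of its cell. At most one of the generators lies in the cell halved next. So $o_{m+1}$ is the image of $o_m$ under one of the two renamings. Consequently, once $s_m(o_m)$ is defined, it keeps its value at all later stages. It is defined for large $m$, since renaming preserves size. Let $v$ be given by these eventual outcomes.

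Consider an instance of $\psi$. Its truth under $v$ depends on finitely many observations: the number terms in its atoms, and the pairs $(t,v(a))$ for its atoms $p\in t(a)$. For large $m$, the generators of the instance lie in distinct cells and $s_m$ records all these outcomes. A valuation realizing $s_m$ satisfies the renamed instance, so $v$ satisfies the original one. For the same reason, $v$ is correct on numerals. Thus $v$ is a valuation and yields a model $\mathcal L$.

Two distinct points of one initial cell are separated when some cell is halved. By the third condition on splittings, $v$ gives them different values. Hence $\mathcal L$ is uncountable.

Finally, fix a trace term $t(g_1,\dots,g_r)$ and consider the map $(c_1,\dots,c_r)\mapsto v(t(c_1,\dots,c_r))$ on tuples of pairwise distinct points. It is continuous, because each letter of the value is determined by the cells containing $c_1,\dots,c_r$ at a sufficiently late stage. Its domain is open in $(2^\omega)^r$, hence a countable union of compact sets, and so is its range. The model $\mathcal L$ is the union of countably many such ranges. ∎

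### 5.2. Certificates from Baire Category

Our first source of certificates is a model with well-behaved Skolem functions.

**Lemma 5.2.** *Let a model of $\varphi$ contain a perfect set $P$. Suppose that it has Skolem functions for which, for all $n$, the outcome of every observation over $g_1,\dots,g_n$ is a Baire measurable function on $P^n$. Then $\varphi$ has a certificate.*

*Proof.* For a pattern $s$ of width $n$, let $R(s)\subseteq P^n$ be the set of tuples whose induced valuation realizes $s$. It has the Baire property. Let $\mathcal F$ consist of the patterns $s$ for which $R(s)$ is nonmeager. It contains the empty pattern of width $1$.

Fix $s\in\mathcal F$, $i$ and $m$. The set $R(s)$ is comeager in some nonempty open box $U_1\times\dots\times U_n$. As $P$ is perfect, there are a position $j$ and nonempty open sets $U',U''\subseteq U_i$ on which the letter at $j$ takes two different constant values. Consider the box
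$$U_1\times\dots\times U_{i-1}\times U'\times U''\times U_{i+1}\times\dots\times U_n .$$
Preimages of meager sets under coordinate projections are meager. So comeagerly many tuples in this box realize both $s^{i,0}$ and $s^{i,1}$. Each of them realizes some $(i,m)$-splitting of $s$. There are only countably many patterns, so one of these splittings is in $\mathcal F$. ∎

**Theorem 5.3.** *The problems $\mathrm{Sat}_{F_\sigma}$ and $\mathrm{Sat_{sys}}$ coincide and are $\Sigma^1_1$-complete*

1. *on prenex $\exists^*\forall^*\exists^*$ sentences of $\mathrm{GHyLTL_{S+C}}$, provably in ZFC, and*
2. *on all sentences, if projective determinacy holds.*

*Proof.* By Lemmas 2.2 and 5.1, it suffices to obtain a certificate from an uncountable analytic model $\mathcal L$. We verify the hypothesis of Lemma 5.2.

In the first case, fix witnesses for the outer existential block. The matrix of $\varphi$ defines a Borel relation by Lemma 2.1. So the pairs $(\bar x,\bar y)\in\mathcal L^k\times\mathcal L^l$ satisfying it form an analytic relation, where $\bar x$ and $\bar y$ are the two remaining blocks. By the Jankov–von Neumann theorem [Kec95, §18], this relation has a uniformizing function that is measurable for the $\sigma$-algebra generated by the analytic sets. Extend it by a constant outside $\mathcal L^k$. For each existential number variable of $\varphi^*$, choose the least witness, or $0$ if there is none. This is a Borel function of the preceding variables.

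Let $\mathbf C$ be the least $\sigma$-algebra that contains the open sets and is closed under the Souslin operation. It contains the analytic sets, and its members have the Baire property [Kec95, §29]. Preimages commute with the operations generating $\mathbf C$, so compositions of $\mathbf C$-measurable functions are $\mathbf C$-measurable. Hence all outcomes are Baire measurable.

In the second case, every projective relation has a projective uniformization, and every projective set has the Baire property [Kec95, §§38–39]. Relations definable over $\mathcal L$ are projective. So we can choose projective Skolem functions, and then all outcomes are projective and hence Baire measurable. ∎

### 5.3. Certificates from a Large Continuum

The consistency of projective determinacy requires large cardinals. To avoid them, and to treat $\mathrm{Sat_{perf}}$ as well, we use a version of Shelah's rank [She99, §1].

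A *ranking* of a cardinal $\kappa$ consists of a countable ordinal $\alpha$ and a label $(\rho(w),i(w),c(w))$ for each nonempty finite $w\subseteq\kappa$. Here $\rho(w)<\alpha$ is the *rank*, $1\le i(w)\le|w|$, and $c(w)\in\mathbb N$. We require:

$(*)$ If $w\ne w'$ have the same size and label, and their increasing enumerations differ only at position $i(w)$, then $\rho(w\cup w')<\rho(w)$.

**Lemma 5.4.** *If $\varphi$ has a model of cardinality at least $\kappa$ but no certificate, then $\kappa$ has a ranking.*

*Proof.* Fix Skolem functions and distinct traces $\sigma_\xi$, for $\xi<\kappa$, in the model. A set $w=\{\xi_1<\dots<\xi_n\}$ induces a valuation by $g_k\mapsto\sigma_{\xi_k}$.

Let $\mathcal F_0$ be the set of patterns realized by some $w$. Let $\mathcal F_{\beta+1}$ consist of those $s\in\mathcal F_\beta$ that have an $(i,m)$-splitting in $\mathcal F_\beta$ for all $i$ and $m$, and take intersections at limits. The sequence stabilizes at a countable ordinal $\alpha$. Since there is no certificate, $\mathcal F_\alpha$ is empty.

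So each $s\in\mathcal F_0$ lies in $\mathcal F_{r(s)}\setminus\mathcal F_{r(s)+1}$ for some $r(s)<\alpha$. Choose $i_s$ and $m_s$ such that $s$ has no $(i_s,m_s)$-splitting in $\mathcal F_{r(s)}$. Given $w$, choose a pattern $s$ of width $|w|$ realized by $w$ with $r(s)$ minimal. Label $w$ by $r(s)$, $i_s$ and a code of $s$.

Let $w$ and $w'$ be as in $(*)$, with common pattern $s$ and $i=i_s$. Then $w\cup w'$ realizes $s^{i,0}$ and $s^{i,1}$, and its $i$-th and $(i+1)$-st traces differ. So it realizes an $(i,m_s)$-splitting $s'$ of $s$. As $s'\in\mathcal F_0\setminus\mathcal F_{r(s)}$, we obtain $\rho(w\cup w')\le r(s')<r(s)=\rho(w)$. ∎

**Lemma 5.5** (after [She99, 1.8 and 1.10]). *Let $\kappa=(\beth_{\omega_1})^+$, computed in the ground model. Then $\kappa$ has no ranking in any forcing extension by a partial order with the countable chain condition.*

*Proof.* Suppose that a condition $p$ forces some name to be a ranking. As $\omega_1$ is preserved, we may assume that $p$ forces all ranks to lie below a fixed $\alpha<\omega_1$. We work in the ground model.

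For each $w$, choose a condition $q_w\le p$ that decides the label of $w$, with the decided rank as small as possible. Call this label $h(w)$. The function $h$ takes countably many values.

Call $\beta<\alpha$ *good* if, for some $n\ge1$, there is a set $B\subseteq\kappa$ of size at least $\beth_{\omega\cdot\beta+\omega}$ on whose $n$-element subsets $h$ is constant with rank $\beta$. Since $\kappa$ is regular, $h$ is constant on $\kappa$ many singletons, so some ordinal is good. Let $\beta$ be the least one, witnessed by $n$ and $B$, and let $i$ be the position in the constant label.

Put $\nu=\beth_{\omega\cdot\beta+1}$. The Erdős–Rado theorem states that $\exp_n(\nu)^+\to(\nu^+)^{n+1}_\nu$, where $\exp_n$ is $n$-fold exponentiation with base $2$. We have $\exp_n(\nu)^+\le|B|$. So there is a set $B'\subseteq B$ of size $\nu^+$ on whose $(n+1)$-element subsets $h$ is constant, say with rank $\gamma$.

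The order type of $B'$ is at least $\omega_2$. Hence $B'$ has $\aleph_1$ many $n$-element subsets that differ from each other only at position $i$. By the countable chain condition, two of them, $w$ and $w'$, have compatible conditions $q_w$ and $q_{w'}$. By $(*)$, a common extension forces the rank of $w\cup w'$ to be below $\beta$. The minimality in the choice of $h(w\cup w')$ gives $\gamma<\beta$.

But then $|B'|\ge\beth_{\omega\cdot\beta}\ge\beth_{\omega\cdot\gamma+\omega}$. So $\gamma$ is good, contradicting the choice of $\beta$. ∎

**Theorem 5.6.** *After adding $(\beth_{\omega_1})^+$ Cohen reals to any model of ZFC, the problems $\mathrm{Sat}_{F_\sigma}$, $\mathrm{Sat_{sys}}$ and $\mathrm{Sat_{perf}}$ coincide and are $\Sigma^1_1$-complete.*

*Proof.* Cohen forcing has the countable chain condition. So in the extension, the cardinal $\kappa$ of Lemma 5.5 is at most $2^{\aleph_0}$ and has no ranking. A sentence in $\mathrm{Sat_{perf}}$ has a model of size $2^{\aleph_0}$, and hence a certificate by Lemma 5.4. A sentence with a certificate is in $\mathrm{Sat}_{F_\sigma}$ by Lemma 5.1. Thus all three problems equal the $\Sigma^1_1$ set of sentences with a certificate. Hardness is Lemma 2.2. ∎

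If ZFC is consistent, then so are ZFC together with $V=L$, which implies the continuum hypothesis, and ZFC together with the conclusion of Theorem 5.6. Moreover, ZFC proves that T2A-hard and $\Sigma^2_1$-hard sets lie outside the analytical hierarchy, and that $\Pi^1_3$-hard sets lie outside $\Sigma^1_1$. Theorems 4.5 and 5.6 therefore give our main result.

**Theorem 5.7.** *Assume that ZFC is consistent. Let $S$ be one of $\mathrm{Sat}_{F_\sigma}$, $\mathrm{Sat_{sys}}$ and $\mathrm{Sat_{perf}}$, for HyperLTL or for $\mathrm{GHyLTL_{S+C}}$. Then ZFC proves neither that $S$ belongs to the analytical hierarchy nor that $S$ lies outside $\Sigma^1_1$. For $\mathrm{Sat_{sys}}$, membership in $\Sigma^1_1$ is independent of ZFC already on $\forall^*\exists^*\forall^*$ HyperLTL sentences.*

## 6. Conclusion

We have shown that the gap between the two satisfiability theorems of [RZ26] is not caused by cardinality alone. The $\Sigma^1_1$ upper bound survives for uncountable models, and the T2A lower bound survives for $G_\delta$ models. For countable systems with uncountably many traces, each of the two bounds is consistently tight, so neither extends to that problem in ZFC, provided ZFC is consistent.

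Two questions remain. Is there a model of ZFC in which $\mathrm{Sat_{sys}}$ is neither $\Sigma^1_1$-complete nor equivalent to T2A? And is its complexity determined by ZFC when the transition system is required to be computable?
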